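\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\LARGE \bf What Price Experiments Reveal About Peer Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what an electric utility can learn about each of its customers from personalized prices and noisy meter readings, in a number of periods that does not grow with the number of customers. Myopic users play a linear-quadratic game with bounded unknown parameters on an unknown directed network. Under bounded noise, an experiment of constant expected length gives bounded, exactly unbiased estimates of every user's preferences, susceptibility to peers, and energy savings. No sparsity or symmetry is needed. Our main result is that price experiments of bounded length are equivalent to anonymous snowball surveys of bounded size. On any class of markets closed under disjoint unions, and under independent noise with a Lipschitz density, both have the same minimax risk in every user-level decision problem. We apply this to closed families of networks with link strengths bounded below, arbitrary preferences and costs, and a diagonally dominant profit function. There, optimal prices can be learned in a time independent of the market size if and only if every link lies on a directed cycle of bounded length. The unavoidable long-run loss per user equals, up to constants, the density of links that lie on no short cycle.
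\end{abstract}

\section{Introduction}
\label{sec:intro}
Social comparisons have become a standard instrument of demand-side management. Households that are told how much their neighbors consume lower their demand on average, but their responses differ widely \cite{Allcott}. A utility that wants to act on these differences has to find out who responds, and to whom. Often its only data are the prices it has charged and the meter readings that followed.

If preferences and the network are known, the theory of linear-quadratic games identifies the key players \cite{Ballester} and the optimal personalized prices \cite{Candogan}. Zhou, Roozbehani, Dahleh, and Tomlin \cite{Zhou} adapt this theory to electricity and study the profit lost by pricing with a wrong network. They close by asking for an online treatment, in which the utility faces fluctuating wholesale prices and learns the preferences and the network over time. The obstacle is scale. A market of $n$ users has about $n^2$ possible links, and the number of billing periods does not grow with $n$.

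Earlier work deals with this obstacle in two ways. The first is to restrict the model. Ata, Belloni, and Candogan \cite{Ata}, whose work is closest to ours, obtain near-optimal prices under approximate sparsity from a number of observations that is at least logarithmic in $n$. They leave dynamic experimentation open. Sparsity or low rank also underlies network estimation from panel data \cite{dePaula} and dynamic pricing of many products \cite{KST,Mueller}. Other studies learn a low-dimensional demand model \cite{KZ,Khezeli} or the nonlinear utilities of networked consumers \cite{Bracale}, or estimate an aggregate effect under polynomial interference without knowing the network \cite{Cortez}. The second way is to question the users, by snowball sampling \cite{Goodman}, relational surveys \cite{Breza}, or polls along random walks \cite{Zhang}. We know of no result that says which quantities can be learned from prices alone in a time independent of $n$.

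In this paper, we answer that question for the model of \cite{Zhou} with myopic users, bounded parameters, and bounded noise. \emph{The utility can learn about a user exactly what it could learn by asking her whom she watches, asking those users whom they watch, and so on, in a survey of bounded size that records approximate parameters but no names.} One price experiment imitates such a survey for all users at once, on every network. Conversely, no experiment does better, although it may adapt each price to the readings of the entire market. This converse is a worst-case statement over a class of markets closed under disjoint unions, and it assumes independent noise with a Lipschitz density.

The equivalence separates two questions of \cite{Zhou}. How peer effects influence a user's consumption can always be measured, even without bias. Her optimal price, however, depends on who watches \emph{her}, and a survey finds those users only if it is led back to them. For networks whose link strengths are bounded below and whose profit function is diagonally dominant, this yields an exact criterion in terms of short cycles. It also yields bounds on the regret of online pricing whose long-run rates match up to constants.

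Our estimators combine random sign probes \cite{Bekas}, randomized Neumann series \cite{Forsythe}, the Poisson estimator \cite{Beskos}, and random isolation as in color coding \cite{Alon}. We use the Poisson estimator as a Bernoulli factory \cite{Keane} that serves all users in parallel. The converse draws on anonymous networks \cite{Angluin}, local graph statistics \cite{BS}, sparse sampling \cite{Kearns}, and correlated sampling \cite{Holenstein}. We prove the forms of these tools that we need.

Section \ref{sec:model} sets up the repeated game, and Section \ref{sec:statements} constructs the unbiased estimators. Section \ref{sec:comparison} states the equivalence between experiments and surveys, which Section \ref{sec:profit} applies to profit maximization. Section \ref{sec:conclusion} discusses limitations. The Appendix contains the proofs.

\section{Game-Theoretic Model}
\label{sec:model}
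\subsection{Players}
There are $n$ users. The interaction matrix $W$ is nonnegative, with zero diagonal and unit row sums. As in \cite{Zhou}, user $i$ pays a unit price $p_i$ and chooses $x_i\geq0$ to maximize
\begin{equation}
u_i=a_ix_i-b_ix_i^2-p_ix_i+\gamma_ix_i\Big(\sum_jw_{ij}x_j-x_i\Big).
\end{equation}
A user who is not exposed to peer effects has $\gamma_i=0$. Serving user $i$ costs $\lambda x_i+c_ix_i^2$, where we have added a wholesale price $\lambda\in[0,1]$. The following assumption holds throughout.

\begin{assumption}\label{as:bounds}
For a known constant $L\geq2$, we have $a_i,b_i\in[1,L]$ and $\gamma_i\in[0,L]$. The costs $c_i$ are known and belong to a fixed finite subset of $[0,L]$ with at least two elements.
\end{assumption}

Let $B=\diag(2b_i)$, $\Gamma=\diag(\gamma_i)$, $C=\diag(c_i)$, and
\begin{equation*}
G=\Gamma W,\quad D=B+2\Gamma=\diag(d_i),\quad A=D-G.
\end{equation*}
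We call $G=(g_{ij})$ the \emph{influence matrix}. If $g_{ij}>0$, then $i$ \emph{watches} $j$, and we draw a link $i\to j$. A \emph{market} is a tuple $J=(\vv a,\vv b,\vv c,G)$, of which the utility knows only $\vv c$. A class of markets or matrices is \emph{closed} if it is closed under relabeling of users and under disjoint unions.

The letter $K$ denotes positive constants that may change from line to line. They may depend on $L$, the set of costs, the noise density below, and other explicitly fixed quantities, but never on $n$ or the market. The symbol $\circ$ is the entrywise product, $\|X\|_\infty$ is the largest absolute row sum, and distances between laws are in total variation.

\subsection{Repeated Two-Stage Game}
In period $t$, the utility sees $\lambda_t$ and posts prices $\vv p_t\in[-P,P]^n$, where $P=6L^2$ and negative prices are subsidies. Users ignore future periods and play the Nash equilibrium $\vv x(\vv p_t)$, defined by
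\begin{equation}\label{eq:equilibrium}
x_i=\max\{0,\,(a_i-p_i+(G\vv x)_i)/d_i\}.
\end{equation}
Since $\gamma_i/d_i\leq1/2$, the right side is a contraction in the maximum norm. The equilibrium is therefore unique and continuous in $\vv p$. Its largest entry is at most $(L+P)/2\leq P$. For $\vv p\leq\vv a$ it equals $M(\vv a-\vv p)$, where $M=A^{-1}\geq0$ and $\|M\|_\infty\leq1/2$.

The utility then reads $\vv y_t=\vv x(\vv p_t)+\boldsymbol\xi_t$. The noise satisfies $\|\boldsymbol\xi_t\|_\infty\leq L$ and has mean zero given the past, the current prices, and the utility's coins. Our positive results need nothing more, so weather may correlate the noise arbitrarily across users. Our negative results hold for \emph{regular noise}, whose entries are i.i.d.\ with any fixed Lipschitz density $\varphi$ that has mean zero and vanishes outside $[-L,L]$.

An \emph{experiment} is a randomized rule that chooses prices from all data seen so far and finally returns an output for each user. Its \emph{length} is the number of periods it uses.

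\subsection{Subgame-Perfect Equilibrium}
The profit in one period is $\Pi_\lambda(\vv p)=(\vv p-\lambda\one)^\top\vv x-\vv x^\top C\vv x$ with $\vv x=\vv x(\vv p)$. The next condition makes it diagonally dominant, and hence concave, as a function of $\vv x$. We use it only in Lemma \ref{lem:profit} and Section \ref{sec:profit}.

\begin{assumption}\label{as:concave}
$\sum_jg_{ji}\leq3+3\gamma_i$ for every user $i$.
\end{assumption}

\begin{lemma}\label{lem:profit}
Let Assumption \ref{as:concave} hold and put $H=A+A^\top+2C$. The profit is maximized by
\begin{equation}\label{eq:optimal}
\vv p^\ast(\lambda)=\vv a-A\vv x^\ast,\qquad \vv x^\ast=H^{-1}(\vv a-\lambda\one).
\end{equation}
The loss $\Pi_\lambda(\vv p^\ast)-\Pi_\lambda(\vv p)$ is at most $K\|\vv p-\vv p^\ast\|_2^2$. If all $a_i\geq3/2$, it is also at least $\|\vv p-\vv p^\ast\|_2^2/K$.
\end{lemma}

For $\lambda=0$, \eqref{eq:optimal} is the solution under perfect price discrimination in \cite[Theorem 2]{Zhou}.

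\section{Theoretical Statements}
\label{sec:statements}
We use a weak and a strong notion of learning. Let $\vv v$ be a vector that depends on the market and has one entry per user.

\begin{definition}[Learnable]
The vector $\vv v$ is \emph{learnable} on a class if, for every $\epsilon>0$, there are a number $T$ and an experiment of length $T$ such that, under regular noise, $\E|\hat v_i-v_i|\leq\epsilon$ for every user of every market in the class.
\end{definition}

\begin{definition}[Samplable]
The vector $\vv v$ is \emph{samplable} on a class if some experiment with prices in $[0,1]^n$, started after any history in any market of the class, has expected length at most $K$ and returns $\hat{\vv v}$ with
\begin{equation*}
\E[\hat{\vv v}\mid\text{history}]=\vv v,\qquad\|\hat{\vv v}\|_\infty\leq K.
\end{equation*}
A matrix $X$ is samplable if $X\vv u$ is samplable for every known input $\vv u\in[-1,1]^n$, with the same $K$.
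\end{definition}

By the Azuma-Hoeffding inequality, the average $\bar{\vv v}$ of $N$ runs satisfies
\begin{equation}
\Prob[\,|\bar v_i-v_i|\geq\epsilon\,]\leq2\exp(-N\epsilon^2/(2K^2))
\end{equation}
for each user. These runs take more than $T$ periods with probability at most $KN/T$, so samplable vectors are learnable.

\begin{lemma}\label{lem:closure}
If the vectors $\vv v,\vv w$ and matrices $X,Y$ are samplable, then so are:
\begin{enumerate}
\item[(a)] fixed linear combinations, $\vv v\circ\vv w$, $\diag(\vv v)$, $X\vv v$, $XY$;
\item[(b)] $X\circ Y$ and $X\circ Y^\top$;
\item[(c)] $(f(v_i))_i$, for any fixed smooth $f:\mathbb R\to\mathbb R$;
\item[(d)] $(I-X)^{-1}$, if $\|X^m\|_\infty\leq1/2$ for a fixed $m$.
\end{enumerate}
\end{lemma}

Part (d) is the delicate one. Feeding readings back into prices amplifies the noise, and clipping the prices creates bias. Averaging until all $n$ readings are accurate would take a time that grows with $n$. We avoid these problems by shrinking the range of an estimate without changing its mean.

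\begin{theorem}[\textbf{Individual Peer Effects}]\label{thm:parameters}
On the class of all markets, the vectors $\vv a,\vv b,\boldsymbol\gamma$ and the matrices $A,G$ are samplable. For any known admissible prices $\vv p\leq\vv a$ and any known $\Delta=\diag(\delta_i)$ with $\delta_i\in\{0,1\}$, so is
\begin{equation}\label{eq:counterfactual}
\vv x^\Delta=(B+2\Delta\Gamma-\Delta\Gamma W)^{-1}(\vv a-\vv p).
\end{equation}
All constants depend only on $L$.
\end{theorem}

The vector \eqref{eq:counterfactual} is the consumption that would result if only the users with $\delta_i=1$ remained exposed. It is the constraint in the user selection problem of \cite{Zhou}. In particular, $\vv x^0-\vv x^I$ lists the energy that each user saves because of peer effects. Theorem \ref{thm:parameters} measures these savings without a control group and without identifying any link.

\section{Comparison of Experiments and Surveys}
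\label{sec:comparison}
\subsection{Snowball Surveys}
Suppose that the utility could interview users instead.

\begin{definition}[Survey]
A \emph{survey of size $k$} from user $i$ fills the complete $k$-ary tree of depth $k$ as follows. The root holds $i$. If a node holds $j$, each of its children independently holds $l$ with probability $g_{jl}/L$ and is blank with probability $1-\gamma_j/L$. Children of blank nodes are blank. The \emph{record} $R_i$ states:
\begin{enumerate}
\item which nodes are blank and which hold the same user;
\item for each nonblank node, the user's cost and independent reports of her $a$, $b$, and $\gamma$. A parameter $\theta$ is reported as $L/k$ times a $\mathrm{Binomial}(k,\theta/L)$ variable.
\end{enumerate}
A \emph{survey rule} is a randomized map from records to decisions.
\end{definition}

For each $k$ there are finitely many records. The reporting error is of order $k^{-1/2}$. It excludes questions that no noisy measurement can answer, such as whether $a_i$ is rational.

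\subsection{Equivalence}
\begin{theorem}[\textbf{Mutual Simulation}]\label{thm:simulation}
\ 
\begin{enumerate}
\item[(a)] For every $k$ and every record $r$, the vector $(\Prob[R_i=r])_i$ is samplable on the class of all markets. Hence, for every $\epsilon>0$, an experiment of length $T(k,\epsilon)$ returns for each user $i$ a record whose law is within $\epsilon$ of that of $R_i$.
\item[(b)] Let the noise be regular. For every $T$ and $\epsilon>0$ there is a size $k$ with the following property. Fix any market $J$ and finite set of decisions, let $N$ be large enough, and label the users of $N$ disjoint copies of $J$ uniformly at random. Then every experiment of length $T$ on this market is matched by a survey rule of size $k$: for each user $i$ of $J$, the experiment's decision at a copy of $i$ and the rule's decision on $R_i$ have laws within $\epsilon$.
\end{enumerate}
\end{theorem}

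In (b), the size $k$ does not depend on $J$, and the experiment may know $J$. Only the labeling is hidden from it.

A \emph{user-level decision problem} on a closed class consists of a finite set of decisions $\alpha$ and a loss $\mathcal L(J,i,\alpha)\in[0,1]$. The loss must be unchanged by relabeling and by adding a disjoint market from the class, and is otherwise arbitrary. The \emph{risk} of a procedure is the supremum over markets of the maximum over users of the expected loss. Let $\rho_{\mathrm{exp}}$ be the infimum of the risk over experiments of all fixed lengths, and $\rho_{\mathrm{sur}}$ the infimum over survey rules of all sizes.

\begin{theorem}[\textbf{Equivalence}]\label{thm:equivalence}
Under regular noise, every user-level decision problem on every closed class satisfies
\begin{equation}
\rho_{\mathrm{exp}}=\rho_{\mathrm{sur}}.
\end{equation}
The same holds if the maximum over users is replaced by the average over users.
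\end{theorem}

Taking the decisions to be points of a fine grid characterizes learnability. A bounded statistic of a user's connected component is learnable on a closed class if and only if surveys of bounded size estimate it uniformly to any accuracy. For instance, the weight $(G^3)_{ii}$ of the triangles through a user is learnable on all networks. The influence $\sum_jg_{ji}$ that she exerts is not, even when it is bounded. The following consequence is convenient for lower bounds.

\begin{lemma}\label{lem:twopoint}
Let the noise be regular. For every $T$ there is a $k$ such that, for every market $J$, every $\sigma>0$, and all large $N$, the following holds on $N$ randomly labeled copies of $J$. Suppose that the records of size $k$ of users $i,i'$ have laws within $1/4$, and that $|v_i-v_{i'}|\geq\sigma$. Then every experiment of length $T$ with outputs in $[-P,P]$ has, at copies of these users,
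\begin{equation*}
\E|\hat v_i-v_i|+\E|\hat v_{i'}-v_{i'}|\geq\sigma/4.
\end{equation*}
\end{lemma}

\section{Profit Maximization on an Unknown Network}
\label{sec:profit}
\subsection{Problem Formulation}
We now turn to the online problem of \cite{Zhou}. Fix wholesale prices $\lambda_1,\lambda_2,\ldots\in[0,1]$ and a class of markets that satisfy Assumption \ref{as:concave}. The minimax regret per user, under regular noise, is
\begin{equation*}
\mathcal R(T)=\inf_{\text{policy}}\sup_J\frac1n\,\E\sum_{t=1}^T\big[\Pi_{\lambda_t}(\vv p^\ast(\lambda_t))-\Pi_{\lambda_t}(\vv p_t)\big].
\end{equation*}
The supremum ranges over markets of all sizes. The bounds below hold for every sequence of wholesale prices. The policies behind the upper bounds see $\lambda_t$ only in period $t$ and do not need the noise to be regular.

\subsection{Sparse Networks}
Fix $\eta\in(0,1]$. Let $\mathcal G$ be a closed family of influence matrices that satisfy Assumption \ref{as:concave} and whose nonzero entries are at least $\eta$. For $\ell\geq2$, call a link \emph{$\ell$-open} if it lies on no directed cycle of length at most $\ell$, and define
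\begin{equation*}
\beta_\ell=\sup_{G\in\mathcal G}\frac{\#\{\ell\text{-open links of }G\}}{n},\qquad\beta_\infty=\inf_\ell\beta_\ell.
\end{equation*}

\begin{theorem}[\textbf{Cycle Criterion}]\label{thm:cycles}
Consider the class of all markets with $G\in\mathcal G$.
\begin{enumerate}
\item[(a)] For each $\lambda$, the optimal price vector $\vv p^\ast(\lambda)$ is learnable if and only if $\beta_\ell=0$ for some $\ell$. In that case it is samplable.
\item[(b)] For all $T\geq1$ and $\ell\geq2$,
\begin{equation}\label{eq:regret}
\beta_\infty T/K\leq\mathcal R(T)\leq K\beta_\ell T+K_\ell\sqrt T.
\end{equation}
Here $K$ may depend on $\eta$, and $K_\ell$ on $\eta$ and $\ell$. In particular, $\mathcal R(T)=o(T)$ if and only if $\beta_\infty=0$.
\end{enumerate}
\end{theorem}

Symmetry plays no role in this criterion. If all links are mutual, then $\beta_2=0$ even when the two directions have different strengths. A network built from directed triangles has $\beta_3=0$ and need not contain a mutual link. In both cases the regret per user is $O(\sqrt T)$, uniformly in $n$. The family of all directed rings has $\beta_\infty=1$ and linear regret.

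Theorem \ref{thm:cycles} also reveals a cost of exposing only selected users, which the simulations in \cite{Zhou} favor. An unexposed user watches nobody, so a link that ends at her lies on no cycle. A positive density of such links makes the regret of personalized pricing linear.

\subsection{Dense Networks}
If links can be arbitrarily weak, a survey may never return to its starting point, and short cycles no longer suffice.

\begin{theorem}[\textbf{Dense Networks}]\label{thm:dense}
\ 
\begin{enumerate}
\item[(a)] On the class of markets with $W=W^\top$, all $\gamma_i\geq\eta$, and Assumption \ref{as:concave}, the vector $\vv p^\ast(\lambda)$ is samplable and $\mathcal R(T)\leq K\sqrt T$.
\item[(b)] Consider disjoint unions of undirected complete bipartite graphs with sides of sizes $m$ and $2m$, $m\geq1$. Let every user weight her neighbors equally, with $a_i=2$, $b_i=\gamma_i=1$, and a common cost. On this class, $\mathcal R(T)\geq T/K$.
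\end{enumerate}
\end{theorem}

In (a), the susceptibilities are unknown and may differ, so the demand matrix $M$ need not be symmetric. In (b), every link is mutual and all users are identical, yet the utility cannot tell on which side a user is.

\section{Conclusion}
\label{sec:conclusion}
For myopic users with bounded linear-quadratic preferences, we showed that price experiments of bounded length and snowball surveys of bounded size have the same minimax risk on closed classes under regular noise. The effect of peers on each user's consumption can be measured without bias on every network. Optimal prices are harder to learn, and on the sparse families of Section \ref{sec:profit} the obstruction consists exactly of the links that lie on no short cycle.

Our constants are very large, so the estimators establish what is possible and are not yet practical designs. The lower bounds concern horizons that do not depend on $n$, and they leave open how fast the horizon must grow when $\beta_\infty>0$. It also remains to treat nonlinear preferences, and users who distort their consumption in order to influence future prices.

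\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:profit}}
The matrix $A+A^\top$ has nonpositive off-diagonal entries and row sums $4b_i+3\gamma_i-\sum_jg_{ji}\geq1$. Hence $H\succeq A+A^\top\succeq I$. The diagonal of $H$ is at most $10L$, so $X=I-H/(10L)$ is nonnegative with $\|X\|_\infty\leq1-1/(10L)$, and
\begin{equation}\label{eq:neumann}
H^{-1}=\frac1{10L}\sum_{m\geq0}X^m.
\end{equation}
It follows that $\vv x^\ast\in[0,L]^n$, $\|\vv p^\ast\|_\infty\leq P$, and $\vv x(\vv p^\ast)=\vv x^\ast$. Also $\|A\|_2,\|H\|_2\leq K$, since their absolute row and column sums are bounded.

For any $\vv p$, put $\vv x=\vv x(\vv p)$, $\vv e=\vv x-\vv x^\ast$, and
\begin{equation*}
\vv r=A\vv x+\vv p-\vv a=A\vv e+\vv p-\vv p^\ast.
\end{equation*}
By \eqref{eq:equilibrium}, $\vv r\geq0$ and $x_ir_i=0$ for all $i$. Therefore $\Pi_\lambda(\vv p)=(\vv a-\lambda\one)^\top\vv x-\frac12\vv x^\top H\vv x$, and the loss equals $\frac12\vv e^\top H\vv e$. From $\vv e^\top\vv r\leq0$ and $A+A^\top\succeq I$ we get $\|\vv e\|_2\leq2\|\vv p-\vv p^\ast\|_2$, which proves the upper bound.

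If all $a_i\geq3/2$, then \eqref{eq:neumann} gives $x_i^\ast\geq1/(20L)$. So $r_i>0$ forces $|e_i|\geq1/(20L)$. As $\|\vv r\|_\infty\leq K$, we obtain $\|\vv r\|_2\leq K\|\vv e\|_2$ and thus $\|\vv p-\vv p^\ast\|_2\leq K\|\vv e\|_2$.

\subsection*{Proof of Lemma \ref{lem:closure}}
(a) Run the experiments one after another. Each is unbiased given everything before it, so products of outputs are unbiased. To sample $X\vv v$, apply the experiment for $X$ to the input $\hat{\vv v}/K$ and multiply by $K$. The product $XY$ is handled in the same way.

(b) We may draw a known random input first and then sample given that input. For a vector $\vv z$ of independent random signs,
\begin{align*}
(X\circ Y)\vv u&=\E\big[X(\vv z\circ\vv u)\circ Y\vv z\big],\\
(X\circ Y^\top)\vv u&=\E\big[\vv z\circ X(\vv u\circ Y\vv z)\big].
\end{align*}
By (a), both integrands are samplable, uniformly in $\vv z$ and $\vv u$.

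(c) Fix $K$ with $\|\hat{\vv v}\|_\infty\leq K$. Given $\omega\in\mathbb R$, put $\Lambda=2K^2\omega^2$, draw $\nu\sim\mathrm{Poisson}(\Lambda+1/4)$, sample $\vv v$ exactly $\nu$ times, and set
\begin{equation*}
Z_j(\omega)=e^{1/4}\prod_{l=1}^{\nu}\frac{\Lambda+\mathrm i\omega\hat v_j^{(l)}}{\Lambda+1/4}.
\end{equation*}
The same $\nu$ serves all users $j$. Since $(\Lambda+1/4)^2\geq\Lambda^2+K^2\omega^2$, we have $|Z_j(\omega)|\leq e^{1/4}$. Moreover,
\begin{equation*}
\E Z_j(\omega)=e^{-\Lambda}\sum_{m\geq0}\frac{(\Lambda+\mathrm i\omega v_j)^m}{m!}=e^{\mathrm i\omega v_j}.
\end{equation*}
Only the values of $f$ on $[-K,K]$ matter, so we may assume that $f$ is smooth, periodic, and not identically zero. Write $f(s)=\sum_m\alpha_me^{\mathrm i\omega_ms}$ and $S=\sum_m|\alpha_m|$. Draw $m$ with probability $|\alpha_m|/S$ and return the real part of $S\alpha_mZ_j(\omega_m)/|\alpha_m|$. This output has mean $f(v_j)$ and is bounded by $Se^{1/4}$. The expected length is bounded because $\sum_m|\alpha_m|\omega_m^2<\infty$.

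(d) The triangle wave
\begin{equation*}
\frac6{\pi^2}\sum_{m=1,3,5,\ldots}\frac{(-1)^{(m-1)/2}}{m^2}\sin\frac{2\pi ms}3
\end{equation*}
equals $s$ on $[-3/4,3/4]$, and the absolute values of its Fourier coefficients sum to $3/4$. Convolve it with an even smooth probability density supported in $[-1/4,1/4]$. The result $f$ is smooth and periodic, equals $s$ on $[-1/2,1/2]$, and has $S\leq3/4$.

Let $Y=X^m$ with $\|Y\|_\infty\leq1/2$, and let $\vv u\in[-1,1]^n$. Applying (c) with this $f$ to $Y\vv u$ gives an unbiased estimate of $Y\vv u$ that is bounded by $q=\frac34e^{1/4}<1$. After division by $q$, we have an experiment for $Y/q$ whose output is again a valid input. Draw $\nu\geq0$ with $\Prob[\nu=l]=(1-q)q^l$, iterate this experiment $\nu$ times starting from $\vv u$, and divide by $1-q$. The output is bounded, the expected length is bounded, and the mean is $\sum_lY^l\vv u$. Finally, $(I-X)^{-1}=(I+X+\cdots+X^{m-1})(I-Y)^{-1}$.

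\subsection*{Proof of Theorem \ref{thm:parameters}}
The difference of the readings at prices $(\one-\vv u)/2$ and $(\one+\vv u)/2$ is bounded and has mean $M\vv u$. The reading at price zero has mean $M\vv a$. So $M$ and $M\vv a$ are samplable.

We next invert $M$. The matrix $4LI-A$ is nonnegative with row sums at most $4L-2$. The circle $|z-4L|=4L-1$ therefore encloses the spectrum of $A$, and on it $\|(zI-A)^{-1}\|_\infty\leq1$. It does not enclose $0$, and its points satisfy
\begin{equation*}
|1-1/z|^2=1-\frac{2\operatorname{Re}z-1}{|z|^2}\leq1-\frac1{64L^2}.
\end{equation*}
Cauchy's integral formula gives
\begin{equation*}
\|(I-M)^m\|_\infty\leq4L\big(1-1/(64L^2)\big)^{m/2}.
\end{equation*}
By Lemma \ref{lem:closure}(d), $A=(I-(I-M))^{-1}$ is samplable. Since $W$ has zero diagonal and unit row sums,
\begin{gather*}
D=A\circ I,\qquad G=D-A,\qquad\boldsymbol\gamma=G\one,\\
\vv b=D\one/2-\boldsymbol\gamma,\qquad\vv a=A(M\vv a)
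\end{gather*}
are all samplable. With $D_\Delta=B+2\Delta\Gamma$, we have
\begin{equation*}
\vv x^\Delta=(I-D_\Delta^{-1}\Delta G)^{-1}D_\Delta^{-1}(\vv a-\vv p).
\end{equation*}
Here $D_\Delta^{-1}$ is samplable by Lemma \ref{lem:closure}(c), with $f(s)=1/s$ on $[2,4L]$. Since $\|D_\Delta^{-1}\Delta G\|_\infty\leq1/2$, part (d) finishes the proof.

\subsection*{Proof of Theorem \ref{thm:simulation}(a)}
Let $j_v$ be the user at node $v$, and fix a record $r$. For a node that is nonblank in $r$, let $f_v(j)$ be the probability that user $j$ gives the answers that $r$ prescribes at $v$. This is a polynomial in $a_j,b_j,\gamma_j$ times a known indicator of $c_j$, so the vector $\vv f_v$ is samplable. The probability $\Prob[R_i=r]$ is the expectation of $\prod_vf_v(j_v)$ times indicators that certain nodes are blank or nonblank, and that certain pairs hold equal or different users.

Write each ``blank'' and each ``different'' indicator as one minus its complement, and expand. We obtain a fixed linear combination of terms
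\begin{equation*}
\E\Big[\prod_{v\in U}f_v(j_v)\prod_{\{v,w\}\in\mathcal E}1\{j_v=j_w\}\Big].
\end{equation*}
Here $U$ is a subtree containing the root, $\mathcal E$ is a set of pairs in $U$, each $\vv f_v$ is as above or equals $\one$, and $f_v(\text{blank})=0$.

For each pair in $\mathcal E$, draw an independent sign vector $\vv z$, use $1\{j_v=j_w\}=\E_{\vv z}[z_{j_v}z_{j_w}]$, and absorb $\vv z$ into $\vv f_v$ and $\vv f_w$. Given the signs, the term is the $i$-th entry of $\vv h_{\mathrm{root}}$, where
\begin{equation*}
\vv h_v=\vv f_v\circ\prod_{w\in U\text{ child of }v}(G\vv h_w/L)
\end{equation*}
and the product is entrywise. This is samplable by Theorem \ref{thm:parameters} and Lemma \ref{lem:closure}(a).

For the second claim, average $N$ runs for each record. For each user, project the estimates onto the probability simplex and draw a record from the result. Abort after $T$ periods if the runs are unfinished. The error in law is at most $K/\sqrt N+KN/T$, with $K$ depending on $k$. Choose $N$ and then $T$ large.

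\subsection*{Proof of Theorem \ref{thm:simulation}(b)}
Assume $\epsilon\leq1$. A user's \emph{history} consists of her cost and her own past prices and readings. An \emph{anonymous protocol} is a list $\pi=(\pi_1,\ldots,\pi_{T+1})$ of randomized rules common to all users. The rule $\pi_t$ maps a user's history to her price in period $t$, and $\pi_{T+1}$ maps it to her decision. All coins are independent. We first replace the experiment by anonymous protocols and then replace these by surveys.

\emph{Step 1: Reduction to finite alphabets.}
Let $J$ have $s$ users and put $\zeta=\epsilon/(8sT)$. Choose a finite grid of prices and divide the range of readings into finitely many intervals. We claim that, if both are fine enough, then for every user $j$ of $J$ and every grid vector $\vv q$ there is a probability density $\psi_{j,\vv q}$, constant on each interval, with
\begin{equation}\label{eq:minorant}
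\varphi(y-x_j(\vv p))\geq(1-\zeta)\psi_{j,\vv q}(y)
\end{equation}
for all $\vv p$ that round to $\vv q$. Indeed, take the infimum of the left side over such $\vv p$ and over the interval containing $y$. By uniform continuity its integral is at least $1-\zeta$, and we normalize it.

By \eqref{eq:minorant}, each reading can be generated as follows. With probability $1-\zeta$, its interval is drawn from $\psi_{j,\vv q}$ and its relative position within the interval is uniform. Otherwise it is drawn from a residual density. Decide between the two cases in advance, and call a copy of $J$ \emph{spoiled} if one of its $sT$ readings is residual. The expected fraction of spoiled copies is at most $\epsilon/8$. With probability $1-o(1)$, at least $N/2$ copies are unspoiled.

Now condition on the set of spoiled copies, on their labels and all their randomness, on the utility's coins, and on the relative positions, which we index by label and period. The labeling of the remaining users is still uniform. Their rounded prices and their decisions are deterministic functions of their discretized, labeled histories. Their intervals are drawn independently from the densities $\psi_{j,\vv q}$. Step 2 takes place in this finite model.

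\emph{Step 2: Reduction to anonymous protocols.}
A \emph{slot} is a pair consisting of an unspoiled copy and a user of $J$. Consider the joint probability of a bijection from labels to slots and of the histories of all slots before period $t$. It is a product of three factors:
\begin{enumerate}
\item the constant prior probability of the bijection;
\item the indicator that all prices agree with the experiment, which depends only on the histories indexed by label;
\item the likelihood of the intervals, which depends only on the histories indexed by slot.
\end{enumerate}
So, given the histories indexed both ways, the bijection is uniform among those that preserve histories. The next prices are fixed by the labeled histories. Hence, among the slots that share a history $h$, these prices are dealt out uniformly at random. Let $\pi_t(\cdot\mid h)$ be their empirical distribution, chosen arbitrarily if no slot has history $h$. The same argument applies to the decisions, at $t=T+1$.

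Let $\mu_t$ be the empirical distribution, over unspoiled copies, of the joint history of a copy after step $t$. Let $\mathcal Q_t$ be the Markov kernel that extends such a history by drawing independently from $\pi_t$ for each user and then, if $t\leq T$, drawing the intervals. In this step, $O(\cdot)$ and $o(\cdot)$ may depend on $J$, $T$, and the finite alphabets, but not on the experiment.

There are finitely many histories. So only $O(\sqrt N)$ copies contain a user whose history is shared by fewer than $\sqrt N$ slots. For any two of the other copies, compare sampling with and without replacement. Their joint extension is within $O(N^{-1/2})$ of two independent steps of $\mathcal Q_t$. Thus each entry of $\mu_t-\mu_{t-1}\mathcal Q_t$ has second moment $o(1)$. Markov kernels do not increase distances, so
\begin{equation*}
\E\|\mu_{T+1}-\mu_0\mathcal Q_1\cdots\mathcal Q_{T+1}\|\leq\sum_t\E\|\mu_t-\mu_{t-1}\mathcal Q_t\|,
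\end{equation*}
and the right side is $o(1)$.

For each realization of $\pi$, the law $\mu_0\mathcal Q_1\cdots\mathcal Q_{T+1}$ is that of the anonymous protocol $\pi$ run on $J$ in the finite model. By \eqref{eq:minorant}, it is within $sT\zeta=\epsilon/8$ of the corresponding law under the true noise. By symmetry, the law of the experiment's decision at a copy of $i$ is the expected empirical law over all copies of $i$. For large $N$, it is therefore within $\epsilon/4+o(1)\leq\epsilon/2$ of the decision law at $i$ under a mixture of anonymous protocols. The mixture does not depend on $i$.

\emph{Step 3: Simulation by a survey.}
Mixtures of survey rules are survey rules. It remains to simulate one anonymous protocol within $\epsilon/2$, with $k$ independent of the protocol and of $J$.

Give each user an independent \emph{seed}. It contains her coins and, for each period, an infinite sequence of independent uniform points in $[-L,P+L]\times[0,\max\varphi]$. For $x\in[0,P]$, let $Y(x)$ be the abscissa of the first point below the graph of $\varphi(\cdot-x)$. Then $Y(x)$ has the law of a reading at consumption $x$. By looking at the first point below either of two graphs, we get
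\begin{equation}\label{eq:coupling}
\Prob[Y(x)\neq Y(x')]\leq K|x-x'|.
\end{equation}
We generate the true run on $J$ from these seeds.

The simulation runs on the tree of an independent survey. A nonblank node $v$ uses the seed of $j_v$, its report $\tilde a_v$, and $\tilde d_v=2(\max\{\tilde b_v,1\}+\tilde\gamma_v)$. In period $t$, it applies $\pi_t$ to its simulated history and obtains a price $\tilde p_v$. Put $r=\lfloor k/T\rfloor$ and $\tilde x_v^0=0$, and for $l<r$ let
\begin{equation*}
\tilde x_v^{l+1}=\operatorname{clip}_{[0,P]}\frac{\tilde a_v-\tilde p_v+\frac Lk\sum_{w\text{ child of }v}\tilde x_w^l}{\tilde d_v}.
\end{equation*}
Blank nodes contribute zero. The simulated reading is $Y(\tilde x_v^r)$, and the output is the decision at the root. This defines a survey rule, because the record shows which nodes must share a seed.

Given $j_v=j$, the subtree of $v$ is filled as in a survey from $j$, independently of the seeds. Let $e_t$ be the largest conditional probability that the simulated history of $v$ after period $t$ differs from the true history of $j$. The maximum is over all $j$ and all nodes of height at least $tr$. Then $e_0=0$.

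Fix $t$ and let $\vv x$ be the true consumption in period $t$. Let $\varepsilon_l$ be the largest value of $\E[\,|\tilde x_v^l-x_j|\mid j_v=j]$ over all $j$ and all nodes of height at least $(t-1)r+l$. Comparing the recursion with \eqref{eq:equilibrium} gives four sources of expected error:
\begin{enumerate}
\item The reports contribute at most $Kk^{-1/2}$.
\item The price contributes at most $Ke_{t-1}$.
\item Given the seeds, $\frac Lk\sum_wx_{j_w}$ is an average of $k$ bounded i.i.d.\ terms with mean $(G\vv x)_j$. Its deviation contributes at most $Kk^{-1/2}$.
\item The errors at the children contribute at most $\gamma_j\varepsilon_l/d_j\leq\varepsilon_l/2$.
\end{enumerate}
Hence $\varepsilon_{l+1}\leq\varepsilon_l/2+K(e_{t-1}+k^{-1/2})$, with $\varepsilon_0\leq P$. The points used for the readings of period $t$ are independent of $\tilde x_v^r$ and $x_j$, so \eqref{eq:coupling} gives
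\begin{equation*}
e_t\leq e_{t-1}+K\varepsilon_r\leq K(e_{t-1}+k^{-1/2}+2^{-r}).
\end{equation*}
Thus $e_T\leq K^T(k^{-1/2}+2^{-\lfloor k/T\rfloor})$, which is at most $\epsilon/2$ for large $k$. The root has height $k\geq Tr$, and equal histories lead to equal decisions. This completes the proof.

\subsection*{Proof of Theorem \ref{thm:equivalence}}
Applying a survey rule to the records produced by Theorem \ref{thm:simulation}(a) shows that $\rho_{\mathrm{exp}}\leq\rho_{\mathrm{sur}}$.

For the converse, fix $T$ and $\epsilon$, and take $k$ from Theorem \ref{thm:simulation}(b). The survey rules of size $k$ form a compact polytope, on which the expected loss of each user is affine. Every rule has expected loss above $\rho_{\mathrm{sur}}-\epsilon$ at some user of some market. By compactness, finitely many such users suffice for all rules. The minimax theorem then gives a distribution on them under which every rule has expected loss above $\rho_{\mathrm{sur}}-\epsilon$.

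Let $J$ be the disjoint union of their markets. Taking the union changes neither losses nor records. On many randomly labeled copies of $J$, every experiment of length $T$ has expected loss at least $\rho_{\mathrm{sur}}-2\epsilon$ under the same distribution. Each labeling gives a market in the class, so the risk is at least $\rho_{\mathrm{sur}}-2\epsilon$.

For the average over users, the same argument gives a distribution on finitely many markets. Since the inequality is strict, we may take its weights to be rational. Form $J$ with multiplicities such that each market's share of the users equals its weight, and conclude as before.

\subsection*{Proof of Lemma \ref{lem:twopoint}}
Round the outputs to a finite grid, with error at most $\sigma/8$, and apply Theorem \ref{thm:simulation}(b) with $\epsilon=1/8$. The laws of the two rounded outputs are within $1/8+1/4+1/8=1/2$. They can thus be coupled to agree with probability at least $1/2$, and when they agree their errors sum to at least $\sigma$. Undoing the rounding leaves $\sigma/2-\sigma/4$.

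\subsection*{Proof of Theorem \ref{thm:cycles}}
\emph{Upper bounds.} Fix $\ell$ and let $G_\ell$ be $G$ with its $\ell$-open links removed. We first show that $G_\ell^\top$ is samplable. Put $Q=G+\cdots+G^{\ell-1}$ and $\tau=\eta^\ell$. A link $j\to i$ belongs to $G_\ell$ exactly when $Q_{ij}>0$. The nonzero entries of $Q$ are at least $\tau$, so the set $S_i=\{j:Q_{ij}>0\}$ has size at most $K_\ell$.

Draw $\vv s$ uniformly from $\{0,1\}^n$. Given $\vv s$ and an input $\vv u$, Lemma \ref{lem:closure} lets us sample
\begin{gather*}
\vv v=Q\vv s,\qquad\vv v'=\vv v\circ\vv v-(Q\circ Q)\vv s,\\
\vv v''=(Q\circ G^\top)(\vv s\circ\vv u).
\end{gather*}
If $\vv s$ selects no element of $S_i$, then $v_i=v_i''=0$. If it selects only $j$, then $v_i'=0$ and $v_i''/v_i=g_{ji}u_j$. If it selects two or more, then $v_i'\geq\tau^2$. Choose smooth functions with $\chi(0)=1$, $\chi=0$ on $[\tau^2,\infty)$, and $f(s)=1/s$ on $[\tau,\infty)$. Then
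\begin{align*}
\E_{\vv s}[\chi(v_i')f(v_i)v_i'']&=2^{-|S_i|}(G_\ell^\top\vv u)_i,\\
\E_{\vv s}[\chi(v_i)]&=2^{-|S_i|}.
\end{align*}
Both vectors are samplable, and the second is bounded away from zero. By Lemma \ref{lem:closure}(a) and (c), their quotient $G_\ell^\top\vv u$ is samplable.

Hence $H_\ell=2D+2C-G-G_\ell^\top$ is samplable. With $X$ as in \eqref{eq:neumann}, we have $0\leq I-H_\ell/(10L)\leq X$ entrywise. So $H_\ell^{-1}$ is samplable by Lemma \ref{lem:closure}(d), and $0\leq H_\ell^{-1}\leq H^{-1}$ gives $\|H_\ell^{-1}\|_2\leq1$. The samplable vector $\vv p_\ell(\lambda)=\vv a-AH_\ell^{-1}(\vv a-\lambda\one)$ satisfies
\begin{equation*}
\vv p_\ell-\vv p^\ast=AH_\ell^{-1}(G-G_\ell)^\top\vv x^\ast.
\end{equation*}
The vector $(G-G_\ell)^\top\vv x^\ast$ is bounded and has at most $\beta_\ell n$ nonzero entries. Therefore $\|\vv p_\ell-\vv p^\ast\|_2^2\leq K\beta_\ell n$. If $\beta_\ell=0$, then $\vv p^\ast$ is samplable.

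The policy averages $\lceil\sqrt T\rceil$ runs for each of $\vv p_\ell(0)$ and $\vv p_\ell(1)$. In the remaining periods, it interpolates the two averages linearly at $\lambda_t$ and clips the result to $[-P,P]^n$. The runs take at most $K_\ell\sqrt T$ periods in expectation, and each period loses at most $K$ per user. Each entry of the averages has variance at most $K_\ell/\sqrt T$. By Lemma \ref{lem:profit}, the remaining periods lose at most $T(K\beta_\ell+K_\ell/\sqrt T)$ per user in expectation.

\emph{Lower bounds.} Given $T$, take $k$ from Lemma \ref{lem:twopoint}. Let $j\to i$ be a $(k+1)$-open link of some $G\in\mathcal G$. A survey of size $k$ from $i$ never reaches $j$, so the law of $R_i$ does not depend on $a_j$. We show that $p_i^\ast$ does.

By \eqref{eq:optimal}, $p_i^\ast$ is affine in $a_j$ with slope $-(AH^{-1})_{ij}$. Fix two admissible costs $c<c'$. Let $H$ and $H'$ correspond to $c_i=c$ and $c_i=c'$, with all other parameters equal. The resolvent identity gives
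\begin{equation*}
(AH^{-1}-AH'^{-1})_{ij}=2(c'-c)(AH^{-1})_{ii}(H'^{-1})_{ij}.
\end{equation*}
By \eqref{eq:neumann}, $(H'^{-1})_{ij}\geq\eta/(10L)^2$. Let $\vv h\geq0$ be the $i$-th column of $H^{-1}$. At a largest entry $h_l$ we have $(H\vv h)_l\geq h_l>0$, which forces $l=i$. Hence $(A\vv h)_i\geq(d_i-\gamma_i)h_i\geq2/(10L)$. So at least one of the two slopes has absolute value at least $2\sigma$, where
\begin{equation*}
\sigma=(c'-c)\eta/(10L)^3.
\end{equation*}

Let $G$ have $n$ users. Let $J$ be the disjoint union of the $4^n$ markets with this $G$, $\vv b=\one$, $\vv a\in\{3/2,2\}^n$, and $\vv c\in\{c,c'\}^n$. Pair the $4^n$ versions of user $i$ by switching $a_j$. The two users of a pair have records with the same law. In at least half of the pairs, their optimal prices differ by at least $\sigma$, for every $\lambda$. Lemma \ref{lem:twopoint} applies to each such pair.

If $\beta_\ell>0$ for all $\ell$, a suitable link exists for every $T$. Since $\sigma$ does not depend on $T$, the vector $\vv p^\ast$ is not learnable. This proves (a).

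For (b), choose $G$ with at least $\beta_\infty n/2$ links that are $(k+1)$-open. By Assumption \ref{as:concave}, at most $(3+3L)/\eta$ links end at any user. So the argument above applies to at least $\beta_\infty n/K$ different users $i$. Regard $\vv p_t$ as an estimate of $\vv p^\ast(\lambda_t)$. On many randomly labeled copies of $J$, Lemma \ref{lem:twopoint} and Jensen's inequality show that its mean squared error per user is at least $\beta_\infty/K$, for every $t\leq T$. Lemma \ref{lem:profit} now gives the lower bound in \eqref{eq:regret} on average over labelings, and hence for some labeling.

\subsection*{Proof of Theorem \ref{thm:dense}}
(a) Since all $\gamma_i\geq\eta$, the matrix $\Gamma^{-1}$ is samplable. Hence so are $G^\top=\Gamma^{-1}G\Gamma$ and $H$. By \eqref{eq:neumann} and Lemma \ref{lem:closure}(d), $H^{-1}$ and $\vv p^\ast(\lambda)$ are samplable. The policy of the previous proof, applied to $\vv p^\ast$, has regret at most $K\sqrt T$.

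(b) The column sums of $G$ are $2$ on the smaller side $U$ and $1/2$ on the larger side $V$, so Assumption \ref{as:concave} holds. The optimal consumption is constant on each side. With common cost $c$ and $h=8+2c$, it solves
\begin{equation*}
hx_U-3x_V=hx_V-\tfrac32x_U=2-\lambda.
\end{equation*}
For every $m$, it follows that
\begin{equation*}
p_V^\ast-p_U^\ast=5(x_U-x_V)=\frac{15(2-\lambda)}{2h^2-9}\geq\frac1K.
\end{equation*}
Given $T$, take $k$ from Lemma \ref{lem:twopoint}. The blanks and reports of a survey have the same law from either side. The probability that two nodes hold the same user tends to zero as $m\to\infty$. For large $m$, records from the two sides therefore have laws within $1/4$. Pair each user in $U$ with a different user in $V$, so that the pairs cover two thirds of the users. Lemmas \ref{lem:twopoint} and \ref{lem:profit} then give an expected loss of at least $1/K$ per user in every period.

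\end{document}
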